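# A Short Convergence Proof for Third-Order and Fourth-Order Weight Function Methods for Solving Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Singh and Jaiswal that their two-weight family of iterative methods converges locally to a simple root with order at least four. The proof includes the full error constant. It assumes that the function is $C^4$ and that the weights have finite third derivatives at $1$. Subtracting two Taylor formulas shows that the weight which would reach the root in one step satisfies the Catalan equation $\omega=1+s\omega^2$ up to third-order terms, and the theorem is read off from this equation. The same idea proves their third-order theorem and their theorems for smooth systems with nonsingular Jacobian, for which we correct the fourth-order error equation.

## 1. Introduction

Newton's method approximates a simple root $\alpha$ of
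$$f(x)=0 \tag{1}$$
by repeatedly subtracting the correction $u=f(x)/f'(x)$. Jarratt [1] showed that one more derivative value, taken at $x-\frac23u$, raises the order from two to four. This is the optimal order for three evaluations in the sense of Kung and Traub [2]. Chun, Lee, Neta, and Džunić [3] gave the order conditions for such methods with a general weight function. Singh and Jaiswal [4] used a product of two weights. Their main result, [4, Theorem 5], is the subject of this paper.

The proof in [4] expands $f(x_n)$, $f'(x_n)$, their quotient, the intermediate point $y_n$, $f'(y_n)$, the ratio of the derivatives, and the weighted correction, each in powers of the error. This takes two divisions and two compositions of power series, and the cancellation appears only at the end. The same procedure is used in the recent proof of a special case by Cordero, Rani, and Torregrosa [5, Theorem 2]. Another line of work [6, 7] treats particular Jarratt-like methods in Banach spaces, with the different aim of using only three derivatives.

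Our proof needs none of these expansions about the root. It consists of two Taylor formulas at the current iterate, one subtraction, and a quadratic recursion.

Its ingredients have precedents. Expansion at the iterate is classical [8], and Gander [9] expressed cubic convergence through the first Taylor coefficients of a weight. The equation $\omega=1+s\omega^2$ with $s=ff''/(2f'^2)$ defines the Euler–Cauchy method, of which Kou [10] gave fourth-order variants. Closest in spirit is the work of Zhanlav, Chuluunbaatar, and Ulziibayar [11, 12]. They treat methods that use a second value of $f$ by comparing the step multiplier with $1+\theta+2\theta^2+\cdots$, where $\theta=f(x-u)/f(x)$. What we add is the direct comparison of (7) and (8) below, which yields the order and the error constant together, and its analogue for systems. The proofs use none of the cited results.

Section 2 treats a single equation, and the proof of the main result, Theorem 5, does not depend on Section 2.1. Section 3 treats systems. Section 4 checks the error equations on two examples.

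## 2. Methods and Convergence Analysis

We begin with the terminology and notation.

**Definition 1.** Put $e_n=x_n-\alpha$. A method has *order at least* $m>1$ at $\alpha$ if, for some $M$ and all $x_n$ near $\alpha$, the step is defined and $|e_{n+1}|\le M|e_n|^m$.

This bound gives $|e_{n+1}|\le|e_n|/2$ near $\alpha$, so the iterates converge from every sufficiently close starting point. If $e_{n+1}=\zeta e_n^m+o(e_n^m)$, the order is at least $m$, and it is exactly $m$ when $\zeta\ne0$.

**Definition 2.** For $x\neq\alpha$ near the simple root $\alpha$, put
$$e=x-\alpha,\qquad u=\frac{f(x)}{f'(x)},\qquad \omega=\frac eu .$$
We call $\omega$ the *exact weight*, since $x-\omega u=\alpha$.

All methods below fix $\alpha$, so it suffices to consider $x\ne\alpha$. We also write
$$b_j=\frac{f^{(j)}(x)}{j!\,f'(x)},\qquad c_j=\frac{f^{(j)}(\alpha)}{j!\,f'(\alpha)} .$$
The symbols $O$ and $o$ refer to $x\to\alpha$. If $f$ is $C^m$, then $b_j\to c_j$ for $j\le m$. The little-$o$ remainder in Taylor's formula remains valid at the moving centre $x$, because $f^{(m)}$ is continuous at $\alpha$.

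### 2.1. Third-Order Iterative Methods

For a real constant $a\ne0$ and a weight function $W$, consider
$$y_n=x_n-a\frac{f(x_n)}{f'(x_n)},\qquad x_{n+1}=x_n-W(t)\frac{f(x_n)}{f'(x_n)},\qquad t=\frac{f'(y_n)}{f'(x_n)}. \tag{2}$$

**Theorem 3** ([4, Theorem 3]). *Let $f$ be $C^3$ near a simple root $\alpha$. Suppose that $A(1)=1$, that $A'(1)=-1/(2a)$, and that $A''(1)$ exists and is finite. Then (2) with $W=A$ has order at least three, and*
$$e_{n+1}=\Big[2\big(1-a^2A''(1)\big)c_2^2+\Big(\frac{3a}2-1\Big)c_3\Big]e_n^3+o(e_n^3). \tag{3}$$

*Proof.* Take $x=x_n$ and $s=(1-t)/(2a)$. Taylor's formula at $x$, applied to $0=f(x-e)$ and to $f'(x-au)$, gives
$$\frac{e-u}{e^2}=b_2-b_3e+o(e),\qquad \frac su=b_2-\frac{3a}2b_3u+o(e).$$
In particular, $\omega=1+O(e)$ and $s=c_2e+o(e)$. Subtracting the two formulas and multiplying by $e^2/u$, we get
$$\omega=1+s\omega^2+\Big(\frac{3a}2-1\Big)c_3e^2+o(e^2).$$
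Thus $\omega=1+s+O(e^2)$, and so $s\omega^2=s+2s^2+O(e^3)$. Since $A(t)=1+s+2a^2A''(1)s^2+o(e^2)$, the identity $e_{n+1}=(\omega-A(t))u$ gives (3). □

*Particular Cases.* Take $a=2/3$, so that $s=\frac34(1-t)$, and let
$$A_\lambda(t)=1+\frac{s}{1-\lambda s}. \tag{4}$$
The error constant is $(2-\lambda)c_2^2$. Cases 1–5 of [4] correspond to $\lambda=0,\ \frac73,\ 1,\ \frac76,\ \frac43$.

*Remark 4.* Both terms in the bracket of (3) vanish when $a=2/3$ and the weight has second derivative $9/4$ at $1$. The hypotheses of the next theorem arrange this for the product $AB$.

### 2.2. Optimal Fourth-Order Iterative Methods

We now take $W=AB$ in (2). The conditions printed in [4] as $|A^{(3)}(1)|\le+\infty$ and $|B^{(3)}(1)|\le+\infty$ are read as finiteness, which the error equation there requires.

**Theorem 5** ([4, Theorem 5 and (28)]). *Let $f$ be $C^4$ near a simple root $\alpha$. Let $A$ and $B$ have finite third derivatives at $1$, with*
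$$A(1)=B(1)=1,\qquad A'(1)=-\tfrac34,\qquad B'(1)=0,\qquad B''(1)=\tfrac94-A''(1). \tag{5}$$
*Then (2) with $a=2/3$ and $W=AB$ has order at least four, and*
$$e_{n+1}=\Big[\frac{243+72A''(1)+32A'''(1)+32B'''(1)}{81}\,c_2^3-c_2c_3+\frac{c_4}9\Big]e_n^4+o(e_n^4). \tag{6}$$
*If $f$ is $C^5$ near $\alpha$ and $A,B$ are $C^4$ near $1$, the remainder is $O(e_n^5)$.*

*Proof.* Take $x=x_n$ and $s=\frac34(1-t)$. Taylor's formula at $x$, applied to $0=f(x-e)$ and to $f'(x-\frac23u)$, gives
$$\frac{e-u}{e^2}=b_2-b_3e+b_4e^2+o(e^2), \tag{7}$$
$$\frac su=b_2-b_3u+\frac89b_4u^2+o(e^2). \tag{8}$$
In particular, $e-u=c_2e^2+o(e^2)$, $\omega=1+O(e)$, and $s=c_2e+o(e)$. The right side of (7) minus that of (8) is therefore $\kappa e^2+o(e^2)$, where $\kappa=c_4/9-c_2c_3$. Subtracting and multiplying by $e^2/u$, we get
$$\omega=1+s\omega^2+\kappa e^3+o(e^3). \tag{9}$$
Substituting (9) into itself gives first $\omega=1+s+O(e^2)$, then $\omega=1+s+2s^2+O(e^3)$, and finally
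$$\omega=1+s+2s^2+5s^3+\kappa e^3+o(e^3).$$

By (5), $W(1)=1$, $W'(1)=-\frac34$, and $W''(1)=\frac94$. Since $t=1-\frac43s$,
$$W(t)=1+s+2s^2-\tfrac{32}{81}W'''(1)s^3+o(e^3).$$
Hence
$$e_{n+1}=\big(\omega-W(t)\big)u=\Big[\Big(5+\tfrac{32}{81}W'''(1)\Big)c_2^3+\kappa\Big]e^4+o(e^4). \tag{10}$$
This is (6), because the product rule gives $W'''(1)=A'''(1)+B'''(1)-\frac94\big(\frac94-A''(1)\big)$.

Under the stronger smoothness assumption, $b_j=c_j+O(e)$ for $j\le4$, and every $o(e^k)$ above is $O(e^{k+1})$. □

*Particular Cases.* Take $A=A_\lambda$ from (4) and $B=B_\lambda=1+(2-\lambda)s^2$. Then
$$A_\lambda B_\lambda=1+s+2s^2+(\lambda^2-\lambda+2)s^3+O(s^4), \tag{11}$$
so the error constant is $(3+\lambda-\lambda^2)c_2^3-c_2c_3+c_4/9$. All six fourth-order iterations displayed in [4] have this form.

| Method in [4] | 1 | 2 | 3 | 4 and 5 | 6 |
|---|---|---|---|---|---|
| $\lambda$ | $4/3$ | $0$ | $7/3$ | $1$ | $7/6$ |
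| Coefficient of $c_2^3$ | $23/9$ | $3$ | $-1/9$ | $3$ | $101/36$ |

*Remark 6.* The proof explains each hypothesis. The choice $a=2/3$ makes the coefficients of $b_3$ in (7) and (8) agree. The conditions (5) make the expansion of $W$ in $s$ begin with the Catalan numbers $1,1,2$. The $5$ in (10) is the next Catalan number.

## 3. Extension to the Multivariate Case

Let $F$ map a neighborhood of $\xi\in\mathbb R^N$ into $\mathbb R^N$, with $F(\xi)=0$ and $F'(\xi)$ nonsingular. Let $W$ be analytic at $1$, with
$$W\big(1-\tfrac43s\big)=1+s+w_2s^2+w_3s^3+\cdots. \tag{12}$$
One step $X\mapsto X^+$ of the method is
$$U=F'(X)^{-1}F(X),\qquad T=F'(X)^{-1}F'\big(X-\tfrac23U\big),\qquad X^+=X-W(T)U. \tag{13}$$
Here $W(T)$ is the series (12) evaluated at the matrix $S=\frac34(I-T)$, which is small for $X$ near $\xi$. Order is defined as in Definition 1, with norms. We use the symmetric multilinear maps
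$$b_j=\tfrac1{j!}F'(X)^{-1}F^{(j)}(X),\qquad C_j=\tfrac1{j!}F'(\xi)^{-1}F^{(j)}(\xi).$$
Division by $U$ is no longer possible, and a difference of squares takes its place.

**Theorem 7.** *In this setting let $F$ be $C^4$, and put $E=X-\xi$, $h=\|E\|$, and $Q=C_2(E,E)$. Then (13) has order at least three, and*
$$X^+-\xi=(2-w_2)\,C_2(E,Q)+O(h^4). \tag{14}$$
*If $w_2=2$, it has order at least four, and*
$$X^+-\xi=C_2(Q,Q)+(4-w_3)\,C_2\big(E,C_2(E,Q)\big)-C_3(E,E,Q)+\tfrac19C_4(E,E,E,E)+o(h^4). \tag{15}$$

*Proof.* Put $D=E-U$. The two Taylor formulas at $X$ now read
$$\begin{aligned}
D&=b_2(E,E)-b_3(E,E,E)+b_4(E,E,E,E)+o(h^4),\\
S&=b_2(U,\cdot)-b_3(U,U,\cdot)+\tfrac89b_4(U,U,U,\cdot)+o(h^3).
\end{aligned}$$
In particular,
$$D=Q+O(h^3),\qquad U=E+O(h^2),\qquad S=C_2(E,\cdot)+O(h^2). \tag{16}$$
Apply $S$ to $E+D$. Since $U=E-D$, symmetry gives
$$\begin{aligned}
b_2(U,E+D)&=b_2(E,E)-b_2(D,D),\\
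b_3(U,U,E+D)&=b_3(E,E,E)-b_3(E,E,D)+O(h^5),\\
b_4(U,U,U,E+D)&=b_4(E,E,E,E)+O(h^5).
\end{aligned}$$
Therefore
$$R:=D-S(E+D)=C_2(Q,Q)-C_3(E,E,Q)+\tfrac19C_4(E,E,E,E)+o(h^4).$$
As $E+D=U+2D$, we have $(I-2S)D=SU+R$. The geometric series yields
$$E=U+D=(I+S+2S^2+4S^3)U+R+O(h^5).$$
Subtracting $W(T)U$, we obtain
$$X^+-\xi=(2-w_2)S^2U+(4-w_3)S^3U+R+O(h^5).$$
Both assertions now follow from (16). □

*Particular Cases.* Method (40) of [4] is (13) with $W=A_{7/3}=4t/(7t-3)$, so $w_2=7/3$. Method (61) of [4] has $W=A_{7/3}B_{7/3}$, so $w_2=2$ and $w_3=46/9$ by (11). This proves Theorems 7 and 8 of [4].

The error equation (67) printed in [4] for the second method should be replaced by (15) with $4-w_3=-10/9$. For $N=1$, the printed equation has the term $7c_2c_3$, whereas (6) and [4, (34)] both have $-c_2c_3$.

## 4. Testing the Error Equations

The following steps are computed directly from the iteration formulas. They serve as checks and are not part of the proofs.

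### 4.1. Single Variate Case

*Example 8.* Let $f(x)=x+x^4$, $\alpha=0$, and $x_n=h$, and take any method covered by Theorem 5. Then $u=h-3h^4+O(h^7)$ and $s=\frac{26}9h^3+O(h^6)$. Hence
$$x_{n+1}=h-(1+s)u+O(h^7)=\tfrac19h^4+O(h^7).$$
This agrees with (6), since $c_2=c_3=0$ and $c_4=1$.

### 4.2. Multivariate Case

*Example 9.* Let $F(x_1,x_2)=(x_1+x_2^2,\ x_2+x_1^2)$, $\xi=0$, $X=(h,0)$, and $w_2=2$. Then
$$U=\begin{pmatrix}h\\-h^2\end{pmatrix},\qquad S=\begin{pmatrix}0&-h^2\\ h&2h^3\end{pmatrix}.$$
Up to $O(h^5)$, we have $SU=(h^4,h^2)$, $S^2U=(-h^4,0)$, and $S^3U=0$. Hence $X^+=(h^4,0)+O(h^5)$ for every $w_3$. This agrees with (15), since $Q=(0,h^2)$, $C_2(Q,Q)=(h^4,0)$, and $C_2(E,Q)=0$. It also shows that the two terms of (15) that are cubic in $C_2$ must be kept separate for systems.

## 5. Conclusion

The fourth-order theorem of Singh and Jaiswal, with its error constant, follows from the single relation (9), which is the difference of two Taylor formulas at the current iterate. The same comparison gives their third-order theorem. Written as a difference of squares, it also gives their two theorems for systems, together with a corrected error equation.
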